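\documentclass[12pt,reqno]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\Fix}{\operatorname{Fix}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\ccone}{\operatorname{\overline{cone}}}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{example}[theorem]{Example}
\newtheorem{fact}[theorem]{Fact}

\begin{document}

\title{\textsc{On the finite-dimensional normed spaces in which
the cosmic convergence conjecture holds}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Bauschke, Douglas and Moursi conjectured that the iterates of a
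fixed-point free nonexpansive self-mapping of Euclidean space converge
in direction, and Ryu gave a counterexample. We determine all
finite-dimensional real normed spaces for which the statement is true.
They are the strictly convex spaces in which no contractively
complemented subspace has two contractive projections of corank one.
For smooth strictly convex norms, and for the maximum norm, we also
determine all sets of limit directions. For any norm on $\RR^d$ and any
domain, every unbounded nonexpansive orbit satisfies
$\liminf\varphi(T^nx)/\|T^nx\|\geq 1/d$ for some linear functional
$\varphi$ of norm one. This constant is sharp for the maximum norm.
\end{abstract}

\section{Introduction}

In all that follows, $X$ is a real normed space of finite dimension
$d\geq1$ with unit sphere $S$, the set $D\subseteq X$ is nonempty, and
\begin{equation}
\boxed{\;T\colon D\to D\quad\text{satisfies}\quad
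\|Tx-Ty\|\leq\|x-y\|\quad\text{for all }x,y\in D.\;}
\end{equation}
By subadditivity, the escape rate $\tau:=\lim_n\|T^nx\|/n$ exists, and
it does not depend on $x$. Pazy's trichotomy \cite{Pazy} has the
following counterpart in this setting.

\begin{fact}
\label{f:tri}
The following hold:
\begin{enumerate}
\item \textup{(Ca\l ka \cite{Calka})} Either all orbits of $T$ are
bounded, or $\|T^nx\|\to\infty$ for every $x\in D$.
\item If $D=X$, then the orbits are bounded if and only if
$\Fix T\neq\varnothing$.\footnote{If $(T^nx)$ is bounded, apply
Brouwer's theorem on the invariant compact convex set
$\{y\mid\limsup_n\|y-T^nx\|\leq r\}$, with $r$ large.}
\item \textup{(Kohlberg--Neyman \cite{KN})} If $D=X$, then
$\tau=\inf_{x\in X}\|x-Tx\|$.
\end{enumerate}
\end{fact}

Suppose that the orbits are unbounded. The object of our study is
\begin{equation}
\boxed{\;\Omega(T):=\text{the set of cluster points of }
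Q_n(x):=\frac{T^nx}{\|T^nx\|}.\;}
\end{equation}
Two orbits stay at bounded distance from each other, so $\Omega(T)$ does
not depend on $x$. Since $Q_{n+1}(x)-Q_n(x)\to0$, it is a
\emph{continuum}, that is, a nonempty compact connected set. Following
Bauschke, Douglas and Moursi \cite{BDM}, we speak of \emph{cosmic
convergence} when $\Omega(T)$ is a singleton.

Let $D=X$. The case $\tau>0$ is classical: cosmic convergence holds for
all such $T$ exactly when $X$ is strictly convex \cite{KN}. The case
$\tau=0$ was raised by Karlsson \cite[Problem~4.6]{K02} and studied in
\cite{BDM}, where cosmic convergence was conjectured for the Euclidean
norm. It is proved there for $d=1$. For the composition of the
projectors onto two closed convex sets, it is also shown there that
\begin{equation}
\label{e:BDM}
\Omega(T)\subseteq K\cap K^\oplus,
\end{equation}
where $K$ is the intersection of the two recession cones and $K^\oplus$
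is its dual cone. Ryu \cite{Ryu} refuted the conjecture in the Euclidean
plane; an earlier unpublished example of Le Donne is reported in
\cite{GK}. Guti\'errez and Karlsson \cite{GK} then asked what the limit
set can be when it is not a point.

Some restrictions are known. In Hilbert space, Ryu showed that two
cluster points have nonnegative inner product, by an argument that needs
$T^{n+1}x-T^nx\to0$ (see \cite{GK}). For general norms, Karlsson
\cite[Theorem~11]{K05} confines the limit set to a certain sector. Lins
\cite{Lins} finds a linear functional with $\varphi(T^nx)\to\infty$ when
$D$ is closed and convex, and Gaubert and Vigeral
\cite[Corollary~21]{GV} find one of norm one with
$\varphi(T^nx-x)\geq n\tau$ when $D=X$.

\emph{Our main goal is to decide, for every norm on $X$, whether all
fixed-point free nonexpansive mappings $X\to X$ converge cosmically.}

The answer is Theorem~\ref{t:main}: they do if and only if $X$ is
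strictly convex and every contractively complemented subspace of $X$ has
at most one contractive projection of corank one. The key is that
\eqref{e:BDM} holds for every such mapping on every strictly convex
space, with a cone $K$ that is a nonexpansive retract of $X$
(Theorem~\ref{t:cone}). If the norm is also smooth, then every continuum
allowed by this inclusion occurs (Theorem~\ref{t:sets}).
Theorem~\ref{t:max} lists the possible sets $\Omega(T)$ for the maximum
norm. We begin with Theorem~\ref{t:all}, which gives the bound $1/d$
with no assumption on the norm or the domain.

We write
$N(x):=\menge{\varphi\in X^*}{\|\varphi\|=1,\ \varphi(x)=\|x\|}$.
The space is \emph{smooth} if $N(x)$ is a singleton for every $x\neq0$,
and \emph{strictly convex} if $S$ contains no nondegenerate segment. In
the latter case,
\begin{equation}
\label{e:sc}
\varphi\in N(x)\ \text{ and }\ \|y\|\leq\|x\|\leq\varphi(y)
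\quad\Rightarrow\quad y=x.
\end{equation}
A \emph{contractive projection} is a linear projection of norm at most
one, and its range is called \emph{contractively complemented}. The
closed convex cone generated by a set is denoted by $\ccone$. For convex
analysis we refer to \cite{Rock}.

\section{Results}

\subsection{Arbitrary norms and arbitrary domains}

\begin{theorem}
\label{t:all}
Suppose that the orbits of $T\colon D\to D$ are unbounded, and let
$x\in D$. Then the following hold:
\begin{enumerate}
\item For every $q\in\Omega(T)$ there is $\varphi\in N(q)$, lying in the
closure of the set of extreme points of the dual unit ball, such that
\begin{equation}
(\forall n\in\NN)\quad\varphi(T^nx-x)\geq n\tau.
\end{equation}
In particular, $\varphi\geq0$ on $\Omega(T)$, and $\varphi=1$ on
$\Omega(T)$ if $\tau>0$.
\item There is $\varphi\in X^*$ of norm one such that
\begin{equation}
\liminf_{n\to\infty}\frac{\varphi(T^nx)}{\|T^nx\|}\geq\frac1d.
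\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i): Set $x_n:=T^nx-x$ and $a_n:=\|x_n\|$. Then
$\|x_m-x_n\|\leq a_{|m-n|}$, and $\Omega(T)$ is the cluster set of
$(x_n/a_n)$. Let $\eps>0$. We first find indices $k_j\to\infty$ with
\begin{equation}
\label{e:good}
a_{k_j-m}\leq a_{k_j}-(\tau-\eps)m\qquad(0\leq m\leq k_j).
\end{equation}
If $\tau>0$, we argue as in \cite{K01}: the sequence $a_k-(\tau-\eps)k$
tends to $+\infty$, and we take the indices at which it exceeds all its
earlier values.

If $\tau=0$, take $n_j\to\infty$ with $x_{n_j}/a_{n_j}\to q$, and take
$M$ such that $a_k<\eps k$ for $k>M$. Since
$a_k\leq a_{n_j}+a_{|k-n_j|}$, the function $k\mapsto a_k-\eps|k-n_j|$
is smaller than $a_{n_j}$ when $|k-n_j|>M$. It therefore attains its
maximum at some $k_j$ with $|k_j-n_j|\leq M$. Maximality gives
\eqref{e:good}. Moreover, $\|x_{k_j}-x_{n_j}\|\leq Ma_1$, so that
$x_{k_j}/a_{k_j}\to q$.

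In both cases, pick an extreme point $\varphi_j$ of the dual unit ball
in $N(x_{k_j})$. For $m\leq k_j$,
\[
\varphi_j(x_m)\geq a_{k_j}-\|x_{k_j}-x_m\|
\geq a_{k_j}-a_{k_j-m}\geq(\tau-\eps)m.
\]
Pass to a cluster point as $j\to\infty$, and then to a cluster point as
$\eps\downarrow0$. This gives $\varphi$ of norm one with
$\varphi(x_m)\geq m\tau$ for all $m$. If $\tau=0$, then $\varphi(q)=1$
by construction. If $\tau>0$, then $\varphi(x_m/a_m)\to1$, so
$\varphi=1$ on $\Omega(T)$.

(ii): Let $y=\sum_{j=1}^r\lambda_jq_j$ be a convex combination of points
of $\Omega(T)$, and let $\varphi_i\in N(q_i)$ be as in (i). The matrix
$(\lambda_j\varphi_i(q_j))_{i,j}$ has nonnegative entries, and its row
sums are $\varphi_i(y)\leq\|y\|$. Hence its eigenvalues have modulus at
most $\|y\|$. Its rank is at most $d$ and its trace is $1$, so
$1\leq d\|y\|$. Thus the convex hull of $\Omega(T)$ misses the open ball
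of radius $1/d$ about $0$. Separating these two convex sets gives
$\varphi$ of norm one with $\varphi\geq1/d$ on $\Omega(T)$.
\end{proof}

\subsection{Nonexpansive retracts}

A set $K\subseteq X$ is a \emph{retract} if there is a
\emph{retraction} onto it, by which we mean a nonexpansive mapping
$X\to K$ that fixes every point of $K$. A \emph{retract cone} is a
retract that is also a closed convex cone. For a cone $K$, we set
\begin{equation}
\boxed{\;K^\oplus:=\menge{w\in X}{(\forall x\in K)\ \|x+w\|\geq\|x\|}.\;}
\end{equation}
This is again a cone. If $X$ is smooth, then differentiating
$t\mapsto\|x+tw\|$ at $0$ shows that
\begin{equation}
\label{e:dual}
K^\oplus=\menge{w\in X}{\varphi(w)\geq0\text{ whenever }
x\in K\smallsetminus\{0\}\text{ and }\varphi\in N(x)}.
\end{equation}
In that case $K^\oplus$ is closed and convex. For the Euclidean norm it
is the usual dual cone.

Let $F\colon X\to X$ be nonexpansive and let $\lambda>0$. By Banach's
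contraction principle, the equation $(1+\lambda)y=x+\lambda Fy$ has a
unique solution $y=:J^F_\lambda x$. The \emph{resolvent}
$J^F_\lambda=(\Id+\lambda(\Id-F))^{-1}$ is nonexpansive and fixes every
point of $\Fix F$.

The three lemmas of this subsection are variants of known results; see
Bruck \cite{Bruck} and Reich \cite{Reich} for the first, Lindenstrauss
\cite{Lind} for the second, and \cite{Bruck,Gruber,DE} for the third. We
prove them in the form we need.

\begin{lemma}
\label{l:res}
Let $F\colon X\to X$ be nonexpansive with $F0=0$. Then $J^F_\lambda$
converges pointwise along some sequence $\lambda\to\infty$. Every such
limit $R$, which we call a \emph{limit resolvent} of $F$, has the
following properties:
\begin{enumerate}
\item $R$ is a retraction onto $\Fix F$.
\item If $X$ is smooth and $K:=\Fix F$ is a cone, then $R(-w)=0$ for
every $w\in K^\oplus$.
\end{enumerate}
\end{lemma}

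\begin{proof}
The resolvents are nonexpansive and fix $0$, so the Arzel\`a--Ascoli
theorem applies.

(i): $R$ is nonexpansive and fixes $\Fix F$. Its range lies in $\Fix F$
because $(\Id-F)J^F_\lambda x=(x-J^F_\lambda x)/\lambda\to0$.

(ii): The point $y_\lambda:=J^F_\lambda(-w)$ satisfies
\begin{equation}
\label{e:ylambda}
y_\lambda+w=\lambda(Fy_\lambda-y_\lambda).
\end{equation}
Let $\varphi_\lambda\in N(y_\lambda)$. Since
$\|Fy_\lambda\|\leq\|y_\lambda\|$, we get
$\|y_\lambda\|+\varphi_\lambda(w)\leq0$. In the limit,
$\|y\|+\varphi(w)\leq0$ for $y:=R(-w)\in K$ and some $\varphi\in N(y)$.
By \eqref{e:dual}, this forces $y=0$.
\end{proof}

\begin{lemma}
\label{l:lin}
A linear subspace $Y$ that is a retract is contractively complemented.
\end{lemma}

\begin{proof}
We may assume that $Y\neq\{0\}$. Let $R$ be a retraction onto $Y$, and
let $\rho$ be a smooth, even, compactly supported probability density on
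$Y$. Then $G(x):=\int_YR(x+y)\rho(y)\,dy$ is also a retraction onto $Y$.
For $h\in Y$, the derivative
$\partial_hG(x)=-\int_YR(x+y)\partial_h\rho(y)\,dy$ is continuous in $x$
and equals $h$ at $x=0$. By Rademacher's theorem, $G$ is differentiable
at some points $x_j\to0$. Any cluster point of $(G'(x_j))$ is a
contractive projection onto $Y$.
\end{proof}

Let $Y$ be a subspace. We call $(\ell,u)\in Y^*\times Y$ a
\emph{contractive pair} of $Y$ if
\begin{equation}
\ell(u)=1\quad\text{and}\quad
(\forall y\in Y)\ \ \|y-\ell(y)u\|\leq\|y\|.
\end{equation}
The mappings $y\mapsto y-\ell(y)u$ obtained in this way are exactly the
contractive projections of $Y$ of corank one. The point $y-\ell(y)u$
minimizes the norm on the line $y+\RR u$. We also put
\begin{equation}
\Pi_{\ell,u}\colon Y\to Y\colon y\mapsto y+\max\{0,-\ell(y)\}\,u.
\end{equation}
This mapping is nonexpansive on each of the half-spaces $\{\ell\geq0\}$
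and $\{\ell\leq0\}$, hence on $Y$. Its fixed point set is
$\{\ell\geq0\}$.

\begin{lemma}
\label{l:sc}
Suppose that $X$ is strictly convex. Then the following hold:
\begin{enumerate}
\item The fixed point set of a nonexpansive mapping $X\to X$ is closed
and convex.
\item Let $F_i\colon X\to X$ be countably many nonexpansive mappings
that fix $0$, and let $\alpha_i>0$ have sum $1$. Then
$\Fix\sum_i\alpha_iF_i=\bigcap_i\Fix F_i$. In particular, the
intersection of two retracts containing $0$ is a retract.
\item Let $K$ be a retract cone. Then $Y:=\operatorname{span}K$ is
contractively complemented, and there is a countable, possibly empty,
family of contractive pairs $(\ell_i,u_i)$ of $Y$ such that
\begin{equation}
\label{e:K}
K=\menge{y\in Y}{(\forall i)\ \ell_i(y)\geq0}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i): Closedness is clear. If $x,y$ are fixed and $z\in[x,y]$, then $z$
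is the only point within distance $\|z-x\|$ of $x$ and within distance
$\|z-y\|$ of $y$. So $z$ is fixed.

(ii): Suppose that $x=\sum_i\alpha_iF_ix$, and let $\varphi\in N(x)$.
Since $\varphi(F_ix)\leq\|F_ix\|\leq\|x\|$ for all $i$, equality holds
throughout, and \eqref{e:sc} gives $F_ix=x$. For the last assertion,
apply Lemma~\ref{l:res}(i) to the average of the two retractions.

(iii): Let $R$ be a retraction onto $K$, and let $x\in K$. The mapping
$y\mapsto n(R(x+y/n)-x)$ fixes $0$ and is a retraction onto $n(K-x)$.
These sets increase with $n$, and the closure of their union is the
tangent cone $K_x$ of $K$ at $x$. A pointwise limit along a subsequence
is therefore a retraction onto $K_x$.

If $x$ is in the relative interior of $K$, then $K_x=Y$. So $Y$ is
contractively complemented by Lemma~\ref{l:lin}.

Next, $K$ is the intersection of its tangent half-spaces in $Y$
\cite[Theorem~18.8]{Rock}, and countably many suffice by Lindel\"of's
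theorem. A tangent half-space supports $K$ at a point $x$ where the
supporting hyperplane is unique. It thus has the form
$K_x=\{y\in Y\mid\ell(y)\geq0\}$. Both $K_x$ and $-K_x$ are retracts,
and by (ii) so is their intersection $\ker\ell$. Lemma~\ref{l:lin} gives
a contractive projection onto $\ker\ell$, and its restriction to $Y$
yields a contractive pair $(\ell,u)$.
\end{proof}

\subsection{Fixed points on the horizon}

From now on,
\begin{equation}
\boxed{\;D=X.\;}
\end{equation}
When $\tau=0$, the role of the recession cone in \eqref{e:BDM} is played
by the directions in which approximate fixed points escape:
\begin{equation}
\Fix^\infty T:=\menge{x\in X}{\alpha_jy_j\to x\text{ for some }
0<\alpha_j\to0\text{ and }y_j\in X\text{ with }y_j-Ty_j\to0}.
\end{equation}

\begin{theorem}
\label{t:cone}
Suppose that $X$ is strictly convex and that $\Fix T=\varnothing$. Then
there is a retract cone $K$ such that
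\begin{equation}
\Omega(T)\subseteq K\cap K^\oplus.
\end{equation}
If $\tau=0$, one may take $K=\Fix^\infty T$.
\end{theorem}

\begin{proof}
If $\tau>0$, then Theorem~\ref{t:all}(i) and \eqref{e:sc} show that
$\Omega(T)$ is a singleton $\{q\}$. Take $K=\RR_+q$, with the retraction
$x\mapsto\max\{0,\varphi(x)\}q$, where $\varphi\in N(q)$.

Now let $\tau=0$. Set $K:=\Fix^\infty T$, $A:=\Id-T$ and $J_s:=J^T_s$.
By Fact~\ref{f:tri}(iii), $\inf_y\|Ay\|=0$. For all $y\in X$ and $s>0$,
\begin{equation}
\label{e:inv}
J_s(y+sAy)=y.
\end{equation}
Hence $\|J_s0\|\leq2\|y\|+s\|Ay\|$ for every $y$, and so $J_s0/s\to0$ as
$s\to\infty$. By the Arzel\`a--Ascoli theorem, there are $s_k\to\infty$
such that
\[
Fx:=\lim_{k\to\infty}s_k^{-1}J_{s_k}(s_kx)
\]
exists for every $x$. The mapping $F$ is nonexpansive and $F0=0$.

\emph{Step 1: $\Fix F\subseteq K$.} Suppose that $Fx=x$, and put
$y_k:=J_{s_k}(s_kx)$. Then $y_k/s_k\to x$ and $Ay_k=x-y_k/s_k\to0$.

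\emph{Step 2: $K\subseteq\Fix F$ and $\Omega(T)\subseteq K^\oplus$.}
Let $x\in K\smallsetminus\{0\}$. There are $y_j$ with
$\|y_j\|\to\infty$, $Ay_j\to0$ and $x_j:=\|x\|\,y_j/\|y_j\|\to x$.
Choose $\varphi_j\in N(y_j)$. After passing to a subsequence,
$\varphi_j\to\varphi\in N(x)$. Fix $s>0$. As soon as
$\|y_j\|\geq s\|x\|$, \eqref{e:inv} gives
\begin{align*}
\|y_j\|-\varphi_j\big(J_s(sx_j)\big)
&\leq\|y_j-J_s(sx_j)\|\leq\|y_j+sAy_j-sx_j\|\\
&\leq\|y_j\|-s\|x\|+s\|Ay_j\|.
\end{align*}
Letting $j\to\infty$, we obtain $\varphi(J_s(sx))\geq s\|x\|$. Therefore
$\|Fx\|\leq\|x\|\leq\varphi(Fx)$, and $Fx=x$ by \eqref{e:sc}.

For the same functionals and every $m\in\NN$,
\[
\|y_j\|-\varphi_j(T^m0)\leq\|y_j-T^my_j\|+\|T^my_j-T^m0\|
\leq m\|Ay_j\|+\|y_j\|.
\]
Thus $\varphi(T^m0)\geq0$, and so $\varphi\geq0$ on $\Omega(T)$.
Consequently $\|x+q\|\geq\varphi(x+q)\geq\|x\|$ for every
$q\in\Omega(T)$.

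\emph{Step 3: $\Omega(T)\subseteq K$.} Let $q\in\Omega(T)$, and choose
$v_j$ with $\|Av_j\|<1/j$. Since $\Omega(T)$ does not depend on the
starting point, the orbit of $v_j$ contains a point $y_j$ with
$\|y_j\|\geq j$ and $\|y_j/\|y_j\|-q\|<1/j$. Nonexpansiveness gives
$\|Ay_j\|\leq\|Av_j\|$, so $q\in K$.

Finally, $K$ is a cone by definition, and $K=\Fix F$. It is closed and
convex by Lemma~\ref{l:sc}(i), and it is a retract by
Lemma~\ref{l:res}(i).
\end{proof}

\subsection{Prescribing the cluster set}

As in the counterexamples of \cite{KN} and \cite{Ryu}, we guide an orbit
along a polygon whose sides grow rapidly. Let $\Omega\subseteq S$ be a
continuum. A bounded sequence $(w_k)_{k\geq1}$ in $X$ \emph{traces}
$\Omega$ if $w_{k+1}-w_k\to0$ and its cluster set is $\Omega$. Such a
sequence exists inside $\Omega$: concatenate, for $j=1,2,\ldots$, finite
chains with steps at most $1/j$ that are $1/j$-dense in $\Omega$, each
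starting where the previous one ended.

Given a tracing sequence, put
\begin{equation}
z_0:=0,\qquad z_k:=z_{k-1}+k!\,w_k,\qquad\Gamma_k:=[z_{k-1},z_k].
\end{equation}
For $0\leq k<l$, a vector from $z_k$ to a point of $\Gamma_l$ has the
form $c=\sum_{k<j<l}j!\,w_j+tw_l$ with $t\geq0$. Let $\sigma$ be the sum
of these coefficients. Either $k=l-1$ or $\sigma\geq(l-1)!$, so
\begin{equation}
\label{e:chord}
\|c-\sigma w_l\|\leq\eta_l\,\sigma,\qquad\text{where}\quad
\eta_l:=\frac1{(l-1)!}\sum_{j=1}^{l-1}j!\,\|w_j-w_l\|.
\end{equation}
Here $\eta_l\to0$, because $w_l-w_{l-1}\to0$ and
$\sum_{j=1}^{l-2}j!\leq2\,(l-2)!$.

We call $\Omega$ \emph{realizable} if $\Omega=\Omega(T)$ for some
nonexpansive $T\colon X\to X$ with $\Fix T=\varnothing$ and $\tau=0$.

\begin{lemma}
\label{l:real}
Let $(w_k)$ trace the continuum $\Omega\subseteq S$. Suppose that for
every $k\geq1$ there is a nonexpansive $R_k\colon X\to X$ that maps
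$\Gamma_k$ to the point $z_k$ and fixes every point of
$\bigcup_{l>k}\Gamma_l$. Then $\Omega$ is realizable.
\end{lemma}

\begin{proof}
Put $L_j:=1+\sum_{i\leq j}i!\,\|w_i\|$. Every point of
$\Gamma_1\cup\dots\cup\Gamma_j$ is within distance $L_j$ of $z_j$.
Choose numbers $\eps_j>0$ and integers $M_j\geq1$, in the order
$\eps_1,M_1,\eps_2,M_2,\ldots$, such that
\[
2\eps_jL_j(1+M_1+\dots+M_{j-1})\leq2^{-j}
\quad\text{and}\quad(1-\eps_j)^{M_j}L_j\leq2^{-j}.
\]
Since $R_jz_j=z_j$, we have
$\|R_jx-x\|\leq2\|x-z_j\|\leq2\|x\|+2L_j$. Also
$\sum_j\eps_j\leq\frac12$. Hence
\[
T:=\Id+\sum_{j\geq1}\eps_j(R_j-\Id)
\]
is well defined and nonexpansive.

Consider the points $p_{k,m}:=z_k+(1-\eps_k)^m(z_{k-1}-z_k)$ of
$\Gamma_k$. At $p_{k,m}$, the terms of the series with $j<k$ vanish, and
the term with $j=k$ equals $p_{k,m+1}-p_{k,m}$. Therefore
\[
\|Tp_{k,m}-p_{k,m+1}\|\leq\sum_{j>k}2\eps_jL_j,
\qquad\text{while}\qquad\|p_{k,M_k}-p_{k+1,0}\|\leq2^{-k}.
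\]
List the points $p_{k,m}$ with $0\leq m<M_k$ in lexicographic order as
$p_0=0,p_1,p_2,\ldots$. For every $n$,
\[
\|T^n0-p_n\|\leq\sum_{i\geq0}\|Tp_i-p_{i+1}\|
\leq\sum_{j\geq1}2\eps_jL_j\sum_{k<j}M_k+\sum_{k\geq1}2^{-k}\leq2.
\]
By \eqref{e:chord} with $k=0$, we have $\|c\|\to\infty$ and
$c/\|c\|-w_l\to0$ as $l\to\infty$, uniformly for $c\in\Gamma_l$. It
follows that $\Fix T=\varnothing$ and $\Omega(T)=\Omega$. Finally,
$\|Tz_k-z_k\|\leq2^{-k}$, so $\tau=0$.
\end{proof}

\begin{corollary}
\label{c:real}
Let $C$ be a convex cone and let $\Omega\subseteq C\cap S$ be a
continuum. Suppose that for every $q\in\Omega$ there is a nonexpansive
$R^q\colon X\to X$ that fixes every point of $C$ and vanishes on
$-\RR_+q$. Then $\Omega$ is realizable.
\end{corollary}

\begin{proof}
Trace $\Omega$ by a sequence $(w_k)$ in $\Omega$, and apply
Lemma~\ref{l:real} with $R_kx:=z_k+R^{w_k}(x-z_k)$.
\end{proof}

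\subsection{The spaces in which the conjecture holds}

We can now prove the main result.

\begin{theorem}[\textbf{cosmic convergence}]
\label{t:main}
For a finite-dimensional real normed space $X$, the following are
equivalent:
\begin{enumerate}
\item Every fixed-point free nonexpansive $T\colon X\to X$ converges
cosmically.
\item Every fixed-point free nonexpansive $T\colon X\to X$ with
$\inf_x\|x-Tx\|=0$ converges cosmically.
\item $X$ is strictly convex, and every contractively complemented
subspace $Y$ of $X$, including $Y=X$, has at most one contractive
projection $Y\to Y$ of corank one.
\end{enumerate}
\end{theorem}

\begin{proof}
(iii)$\Rightarrow$(i): Take $K$ from Theorem~\ref{t:cone}, and write it
as in \eqref{e:K}. If $q\in\Omega(T)$, then $q\in K^\oplus$ and hence
$-q\notin K$. In particular, $K\neq Y$, so the family $(\ell_i,u_i)$ is
nonempty. By (iii), all the $\ell_i$ have the same kernel. Since $K$
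spans $Y$, we conclude that $K=\{y\in Y\mid\ell(y)\geq0\}$ for a single
contractive pair $(\ell,u)$.

Let $q\in\Omega(T)$. Then $\ell(q)>0$, because $-q\in Y\smallsetminus K$.
For $h\in\ker\ell$ and $t\neq0$ we have $h/t\in K$, and so
\[
\|h+tq\|=|t|\,\|h/t+q\|\geq\|h\|.
\]
Thus $(\ell,q/\ell(q))$ is a contractive pair of $Y$. By (iii),
$q/\ell(q)=u$. Hence $\Omega(T)=\{u/\|u\|\}$.

(i)$\Rightarrow$(ii): Trivial.

(ii)$\Rightarrow$(iii): We assume that (iii) fails and find a realizable
continuum with more than one point.

Suppose first that $S$ contains a nondegenerate segment $\Omega$. Take
$\varphi$ of norm one with $\varphi=1$ on $\Omega$, and trace $\Omega$
by a sequence in $\Omega$. The arc length parametrization
$\gamma\colon\RR_+\to X$ of the associated polygon satisfies
$\varphi(\gamma(t))=t$. So Lemma~\ref{l:real} applies with
$R_kx:=\gamma(\max\{\varphi(x),\varphi(z_k)\})$.

Suppose now that $X$ is strictly convex. Then there are a contractive
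projection $P$ of $X$ onto a subspace $Y$ and contractive pairs
$(\ell_1,u_1)$, $(\ell_2,u_2)$ of $Y$ that define different projections.
The norm has a unique minimizer on every line, so a contractive
projection of corank one is determined by its kernel. Hence $u_1$ and
$u_2$ are linearly independent.

\emph{Case 1: $\ell_1$ and $\ell_2$ are proportional.} After rescaling
one pair, $\ell_1=\ell_2=:\ell$. By convexity of the norm, $(\ell,u)$ is
a contractive pair for every $u\in[u_1,u_2]$. The mapping
$\Pi_{\ell,u}P$ fixes $C:=\{y\in Y\mid\ell(y)\geq0\}$ pointwise and
vanishes on $-\RR_+u$. By Corollary~\ref{c:real}, the arc
$\{u/\|u\|\mid u\in[u_1,u_2]\}$ is realizable.

\emph{Case 2: $\ell_1$ and $\ell_2$ are linearly independent.} Let $R$
be a limit resolvent of
\[
F:=\tfrac12\big(\Pi_{\ell_1,u_1}+\Pi_{\ell_2,u_2}\big)P.
\]
It fixes $C:=\{y\in Y\mid\ell_1(y)\geq0,\ \ell_2(y)\geq0\}$ pointwise.
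Let $w=t_1u_1+t_2u_2$ with $t_1,t_2\geq0$, and choose $y\in Y$ with
$\ell_i(y)=-2t_i$ for $i=1,2$. Then $F(y/\lambda)=(y+w)/\lambda$, which
means that
\[
J^F_\lambda(y/\lambda-w)=y/\lambda.
\]
Letting $\lambda\to\infty$, we get $R(-w)=0$.

Replacing $(\ell_2,u_2)$ by $(-\ell_2,-u_2)$ at the outset if necessary,
we may assume that $\ell_1(u_2)\geq0$. Then there is $t_0>0$ such that
$u_2+tu_1\in C$ for $0\leq t\leq t_0$. Normalizing these vectors gives a
nondegenerate arc, and it is realizable by Corollary~\ref{c:real}.
\end{proof}

\begin{corollary}
\label{c:low}
If $X$ has a contractively complemented two-dimensional subspace, then
the conditions of Theorem~\ref{t:main} fail. In particular, they fail
for every norm on $\RR^2$. If $d=3$, they hold if and only if $X$ is
strictly convex and has no contractive projection of rank two.
\end{corollary}

\begin{proof}
By the Hahn--Banach theorem, every line through $0$ is contractively
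complemented. So a plane has infinitely many contractive projections of
corank one. A line has just one, namely $0$. Now use
Theorem~\ref{t:main}(iii).
\end{proof}

\subsection{The possible cluster sets}

We next answer the question of \cite{GK} for two classes of norms.

\begin{theorem}
\label{t:sets}
Suppose that $X$ is smooth and strictly convex, and let
$\Omega\subseteq S$. Then the following are equivalent:
\begin{enumerate}
\item $\Omega=\Omega(T)$ for some fixed-point free nonexpansive
$T\colon X\to X$.
\item $\Omega$ is a continuum, and $\Omega\subseteq K\cap K^\oplus$ for
some retract cone $K$.
\item $\Omega$ is a continuum, and there are a contractively
complemented subspace $Y$ and contractive pairs $(\ell_i,u_i)_{i\geq1}$
of $Y$, not necessarily distinct, such that
\[
\Omega\subseteq
\menge{y\in\ccone\{u_1,u_2,\ldots\}}{(\forall i)\ \ell_i(y)\geq0}.
\]
\end{enumerate}
In this case $T$ can be chosen with $\tau=0$.
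\end{theorem}

\begin{proof}
(i)$\Rightarrow$(ii): Theorem~\ref{t:cone}.

(ii)$\Rightarrow$(i): Apply Lemma~\ref{l:res} to a retraction onto $K$.
This gives a retraction onto $K$ that vanishes on $-K^\oplus$. By
Corollary~\ref{c:real}, $\Omega$ is realizable.

(ii)$\Leftrightarrow$(iii): Let $P$ be a contractive projection onto a
subspace $Y$, and let $(\ell_i,u_i)_{i\geq1}$ be contractive pairs of
$Y$. Define $K$ by \eqref{e:K}, and set $U:=\ccone\{u_1,u_2,\ldots\}$.
By Lemma~\ref{l:sc}(ii), $K$ is the fixed point set of
\[
F:=\sum_{i\geq1}2^{-i}\,\Pi_{\ell_i,u_i}P,
\]
so it is a retract cone. Conversely, a cone $K$ as in (ii) is not a
subspace, so it has this form by Lemma~\ref{l:sc}(iii). It therefore
suffices to show that $Y\cap K^\oplus=U$.

``$\supseteq$'': For $x\in K$, the convex function $t\mapsto\|x+tu_i\|$
is minimal at $t=-\ell_i(x)\leq0$. It is thus nondecreasing on $\RR_+$,
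and $u_i\in K^\oplus$. By \eqref{e:dual}, $U\subseteq K^\oplus$.

``$\subseteq$'': Let $w\in Y\cap K^\oplus$. Since $F$ takes its values
in $Y$, the point $y_\lambda:=J^F_\lambda(-w)$ lies in $Y$. Hence
$Fy_\lambda-y_\lambda\in U$, and \eqref{e:ylambda} gives
$y_\lambda+w\in U$. By Lemma~\ref{l:res}(ii), $y_\lambda\to0$ along a
sequence. So $w\in U$.
\end{proof}

For the maximum norm, the restriction in Theorem~\ref{t:all}(i) is the
only one.

\begin{theorem}
\label{t:max}
Let $X=\RR^d$ with the maximum norm, and let $\Omega\subseteq S$. Then
$\Omega=\Omega(T)$ for some fixed-point free nonexpansive
$T\colon X\to X$ if and only if $\Omega$ is a continuum and
\begin{equation}
\label{e:max}
(\forall q\in\Omega)(\exists i)\quad|q(i)|=1\ \text{ and }\
(\forall p\in\Omega)\ \ p(i)q(i)\geq0.
\end{equation}
In this case $T$ can be chosen with $\tau=0$. Consequently, the constant
$1/d$ in Theorem~\ref{t:all}(ii) cannot be improved for this norm.
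\end{theorem}

\begin{proof}
The extreme points of the dual unit ball are the signed coordinate
functionals. So \eqref{e:max} is necessary by Theorem~\ref{t:all}(i).

Conversely, let $\Omega$ be a continuum that satisfies \eqref{e:max}.
Let $I$ be the set of coordinates that do not change sign on $\Omega$.
After reflecting some coordinates, we may assume that those in $I$ are
nonnegative on $\Omega$. Then $\max_{i\in I}q(i)=1$ for every
$q\in\Omega$. Trace $\Omega$ by a sequence $(q_k)$ in $\Omega$, and let
$\eta_l$ be the numbers in \eqref{e:chord} for this sequence. With $e$
the indicator vector of $I$, put
\[
\delta_k:=2\sup_{l\geq k}\eta_l\quad\text{and}\quad w_k:=q_k+\delta_ke.
\]
Then $(w_k)$ also traces $\Omega$. We use the polygon of $(w_k)$.

Let $1\leq k<l$ and $c\in\Gamma_l-z_k$. Since $(\delta_j)$ is
nonincreasing, \eqref{e:chord} for $(q_j)$ gives
\[
c=\sigma(q_l+r+\delta e)\quad\text{with}\quad
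\sigma\geq0,\quad\|r\|\leq\eta_l,\quad\delta\geq2\eta_l.
\]
The coordinates of $c$ outside $I$ have modulus at most
$\sigma(1+\eta_l)$. Those in $I$ are nonnegative, and one of them is at
least $\sigma(1+\eta_l)$. Hence $\|c\|=\max_{i\in I}c(i)$, and so
$\|c+tw_k\|\geq\|c\|$ for all $t\geq0$. This says that the mapping which
sends $\Gamma_k$ to $z_k$ and fixes $\bigcup_{l>k}\Gamma_l$ pointwise is
well defined and nonexpansive. It extends to a nonexpansive mapping on
$X$, because each of its coordinates extends with the same Lipschitz
constant \cite{McShane}. By Lemma~\ref{l:real}, $\Omega$ is realizable.

Finally, $\Omega=S\cap\RR^d_+$ is a continuum that satisfies
\eqref{e:max} and contains the standard unit vectors $e_1,\ldots,e_d$.
Every functional $\varphi$ of norm one has $\min_i\varphi(e_i)\leq1/d$.
\end{proof}

\subsection{Examples}

The following family shows that the conditions of Theorem~\ref{t:main}
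are met in every dimension $d\geq3$. It also shows that, even for smooth
strictly convex norms, condition (iii) is equivalent to neither of two
simpler ones: the absence of contractive projections of rank
$2,\ldots,d-1$, and the absence of those of rank $2$. The idea of
looking for spaces with few contractive projections inside $\ell_p$ is
due to Bohnenblust \cite{Boh}.

\begin{example}
\label{ex:poly}
Let $k\geq3$ and $m\in\{1,2,3\}$. Let $X_m$ be the space of $m$-tuples
of real polynomials
\[
x=\big(p(t)+v_1t^k,\ \ldots,\ p(t)+v_mt^k\big),
\qquad\deg p<k,\quad v\in\RR^m,\quad v_1+\dots+v_m=0,
\]
with the norm
\[
\|x\|:=\bigg(\sum_{i=1}^m\sum_{n=0}^\infty2^{-n}|x_i(n)|^3\bigg)^{1/3}.
\]
It is smooth and strictly convex, of dimension $k+m-1$, and the
following hold:
\begin{enumerate}
\item $X_1$ satisfies the conditions of Theorem~\ref{t:main}.
\item $X_2$ satisfies them too, although it has a contractively
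complemented hyperplane.
\item $X_3$ does not satisfy them, although it has no contractive
projection of rank two.
\end{enumerate}
\end{example}

\begin{proof}
Smoothness and strict convexity are inherited from $\ell_3$. Let $E$ be
the subspace given by $v=0$; it has codimension $m-1$. A transposition
of two components is an isometry, and its average with $\Id$ is a
contractive projection of corank one. This gives one such projection on
$X_2$ and three different ones on $X_3$. In particular, $X_3$ violates
Theorem~\ref{t:main}(iii).

Consider a contractive projection of $X_m$ with range $Y$ and kernel
$Z$, where $\dim Y\geq2$. Put $\psi(t):=t|t|$. Let $y,y'\in Y$,
$z\in Z$ and $s\in\RR$. The function $t\mapsto\|y-sy'+tz\|^3$ is minimal
at $0$, so
\begin{equation}
\label{e:orth}
\sum_{i,n}2^{-n}z_i(n)\,\psi\big(y_i(n)-sy_i'(n)\big)=0.
\end{equation}
The series converges locally uniformly in $s$. For $y_i'(n)\neq0$, set
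\[
\rho_i(n):=y_i(n)/y_i'(n)\quad\text{and}\quad
c_{i,n}:=2^{-n}z_i(n)\psi(y_i'(n)).
\]
The $c_{i,n}$ are summable. Differentiating \eqref{e:orth} three times
in $s$, in the sense of distributions, shows that the measure
$\sum c_{i,n}\delta_{\rho_i(n)}$ vanishes. That is,
\begin{equation}
\label{e:atoms}
(\forall r\in\RR)\quad\sum_{(i,n)\colon\rho_i(n)=r}c_{i,n}=0.
\end{equation}

\emph{Claim: $Y\cap E=\{0\}$ or $Z\cap E=\{0\}$.} Otherwise take nonzero
$y'\in Y\cap E$ and $z\in Z\cap E$, and take
$y\in Y\smallsetminus\RR y'$. Some rational function $\rho_i$ is
nonconstant, since otherwise $y$ would lie in $E$ and be a multiple of
$y'$. There is $n_0$ such that all $c_{j,n}$ with $n\geq n_0$ are
nonzero and have the same sign. As $\rho_i$ takes infinitely many values
at the integers $n\geq n_0$, one of these values differs from every
$\rho_j(n)$ with $n<n_0$. This contradicts \eqref{e:atoms} and proves
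the claim.

(i)\&(ii): If $m\leq2$, then $Y\cap E\neq\{0\}$, and the claim gives
$\dim Z\leq m-1$. Thus every contractively complemented subspace of
dimension at least $2$ has dimension at least $k\geq3$.

Suppose that a contractively complemented subspace $Y$ has two different
contractive projections onto hyperplanes $H_1,H_2$ of $Y$; then
$\dim Y\geq2$. If $H_1=H_2$, the projections come from pairs
$(\ell,u_1)$ and $(\ell,u_2)$ with $0\neq u_1-u_2\in H_1$. By
smoothness, the functional in $N(u_1-u_2)$ vanishes at both $u_1$ and
$u_2$, which is impossible. So $H_1\neq H_2$. The subspaces
$Y\supset H_1\supset H_1\cap H_2$ are all contractively complemented,
the last one by Lemmas~\ref{l:sc}(ii) and~\ref{l:lin}. Applying the
previous paragraph to each in turn gives $\dim(H_1\cap H_2)\geq k$. Then
$\dim Y\geq k+2>\dim X_m$, a contradiction. So Theorem~\ref{t:main}(iii)
holds.

(iii): Suppose that $m=3$ and $\dim Y=2$. Since $\dim Z=k\geq3$, there
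is a nonzero $z\in Z\cap E$. By the claim, $Y\cap E=\{0\}$. Hence $Y$
has a basis $y,y'$ whose vectors $v$ are $(1,-1,0)$ and $(1,1,-2)$. The
functions $\rho_1,\rho_2,\rho_3$ have the distinct limits $1,-1,0$ at
infinity, so their values at large integers lie in disjoint intervals.
For each $i$, the numbers $c_{i,n}$ are eventually nonzero and of one
sign. As in the proof of the claim, \eqref{e:atoms} forces each $\rho_i$
to be constant. Thus $y_3=0$ and $y_1'=y_1$, which means that $Y$ is the
subspace given by $p=0$.

Put $\alpha(f):=\sum_n2^{-n}n^{2k}f(n)$. Now \eqref{e:orth} with $s=0$
shows that $\sum_i\psi(v_i)\alpha(z_i)=0$ for all $z\in Z$ and all $v$
with sum zero. The vectors $(\psi(v_i))_i$ include $(1,-1,0)$,
$(0,1,-1)$ and $(1,1,-4)$, so they span $\RR^3$. Hence $Z$ lies in the
kernel of the mapping
\[
X_3\to\RR^3\colon x\mapsto(\alpha(x_i))_i=\alpha(p)(1,1,1)+\alpha(t^k)v.
\]
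This mapping is onto, whereas $Z$ has codimension two, a contradiction.
\end{proof}

\subsection{Conclusion}

For self-mappings of a finite-dimensional normed space, the validity of
the cosmic convergence conjecture is decided by strict convexity and by
the linear contractive projections. For smooth strictly convex norms,
the same projections describe every possible cluster set. We have not
described the cluster sets for the remaining norms, apart from the
maximum norm. For those norms, Theorem~\ref{t:all} and, in the strictly
convex case, Theorem~\ref{t:cone} give necessary conditions, while
Lemma~\ref{l:real} gives a sufficient one. It would be interesting to
know whether the equivalence of (i) and (ii) in Theorem~\ref{t:sets}
holds without smoothness.

\end{document}
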